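# When do interacting spins become classical to learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does a quantum memory help an observer who receives copies of a thermal state? We study Gibbs states of $n$-qubit Hamiltonians with known local Pauli terms and unknown bounded coefficients, at temperatures independent of $n$. We compare the sample complexities of joint and single-copy measurements over all learning and testing tasks.

1. *Cold states in two dimensions can be non-classical to learn.* For every $\eta\in(0,\frac12)$ and every sufficiently low constant temperature, some testing problem for nearest-neighbour Hamiltonians on the square lattice is solved with two jointly measured copies, but needs $n^{1/2-\eta}$ adaptive single-copy measurements.
2. *Chains are classical to learn at every constant temperature, up to logarithms.* For finite-range chains, any protocol on $N$ copies can be simulated with error $\delta$ from $N\operatorname{polylog}(nN/\delta)$ single-copy measurements.
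3. *Warm states are classical to learn in every bounded-degree geometry.* Above a constant temperature, random single-qubit Pauli measurements on $O(N+\log(n/\delta))$ copies suffice. With the same overhead, the copies are equivalent to flips of independent coins, one coin per Hamiltonian term.

On the square lattice, the largest advantage of joint measurements therefore changes from at most logarithmic to polynomial between two constant temperatures. On a chain it never becomes polynomial.

## 1 Introduction

Chen, Mele, Mele and Preskill [CMMP26] call a family of states *classical to learn* when simple measurements on one copy at a time learn it at the rate of its classical analogue. For tomography of bosonic Gaussian states they found a smooth crossover, which is complete once each mode holds a constant number of thermal photons.

They left open what the crossover should be in finite dimension, and whether it extends to other tasks. The first finite-dimensional candidates fail. Unstructured states [CHL+23] and free fermions with all-to-all couplings [Rub26] are hard for single-copy tomography even next to infinite temperature.

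Spin systems with local interactions are the natural remaining candidates. Their Hamiltonians can be learned efficiently [HKT22, CAN25]. This only bounds the advantage of joint measurements by a polynomial in $n$, because a task may need far fewer copies than tomography. We therefore consider all tasks at once.

> *Is there any task on a local Gibbs state for which joint measurements are much better than single-copy measurements? How does the answer depend on temperature and geometry?*

### 1.1 Background

Let $P_1,\dots,P_m$ be known, distinct, non-identity Pauli strings on $n\ge2$ qubits, called *terms*. The unknown state is
$$\rho=\frac{e^{-\beta H}}{\operatorname{Tr}e^{-\beta H}},\qquad H=\sum_a h_aP_a,\qquad h\in[-1,1]^m .$$
The terms are *$(k,d)$-local* if each acts on at most $k$ qubits and each qubit lies in at most $d$ terms. They form a *chain of range $k$* if each lies within $k$ consecutive qubits of a line.

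A *single-copy protocol* applies an arbitrary POVM to each copy in turn, chosen using earlier outcomes, and keeps only classical information. A *shadow* is the record obtained by measuring every qubit of one copy in an independent, uniformly random Pauli basis [HKP20].

A classical record *simulates $N$ copies with error $\delta$* if some procedure, independent of $h$, turns it into a state within trace distance $\delta$ of $\rho^{\otimes N}$ for every $h$. The output is averaged over the record and all internal randomness. Any measurement on $N$ copies can then be replaced by classical post-processing of the record, changing its outcome law by at most $\delta$ in total variation. Throughout, $0<\delta<1/2$.

### 1.2 Results

**Theorem 1 (Polynomial advantage at constant temperature).** *Fix $\eta\in(0,\frac12)$ and $\beta\ge 2\cdot10^5/\eta$. On every sufficiently large square grid of $n$ qubits there are two families $\mathcal F_0,\mathcal F_1$ of nearest-neighbour Hamiltonians, with coefficients in $[-1,1]$, such that:*

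1. *One measurement on two copies of the Gibbs state identifies the family with probability at least $0.99$.*
2. *Every single-copy protocol that identifies the family with probability at least $2/3$ on all members uses at least $n^{1/2-\eta}$ copies.*

This cannot happen in one dimension.

**Theorem 2 (Chains at every temperature).** *For every $k$ and $\beta>0$ there is a constant $C$ such that, for every chain of range $k$, the record of a single-copy protocol on $CN\log^C(nN/\delta)$ copies simulates $N$ copies with error $\delta$.*

Nor can it happen at high temperature, where we also identify the classical analogue.

**Theorem 3 (Warm Gibbs states are coins).** *For every $k,d$ there are $\beta_0,C>0$ such that the following holds for all $(k,d)$-local terms and all $\beta\le\beta_0$. Consider three resources of size $N$:*

- *$N$ copies of $\rho$;*
- *$N$ shadows of $\rho$;*
- *$N$ flips of each of $m$ independent $\pm1$ coins with means $\beta h_1,\dots,\beta h_m$.*

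*Any one of them, of size $C(N+\log(n/\delta))$, can be converted into any other of size $N$, with trace-distance error at most $\delta$ and without knowledge of $h$.*

Theorem 3 transfers upper and lower bounds between product distributions and noncommuting Gibbs states. Here is one example.

**Corollary 4.** *In the setting of Theorem 3, $O(\sqrt n/\varepsilon^2)$ shadows of each of two unknown Gibbs states decide, with probability $2/3$, whether the states are equal or at trace distance at least $\varepsilon$.*

For fixed $\beta>0$ and small $\varepsilon$, this order is optimal among all measurements, since it is needed for product distributions [CDKS17].

### 1.3 Discussion

For a task solved with $N$ jointly measured copies, the single-copy cost at constant error is as follows.

| | Chain | Square lattice |
|---|---|---|
| High temperature | $O(N+\log n)$ | $O(N+\log n)$ |
| Low constant temperature | $N\operatorname{polylog}(nN)$ | can be $n^{1/2-\eta}$ when $N=2$ |

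In [CMMP26], non-classical behaviour comes from modes with occupation about $1/n$. A bounded-strength spin system at constant temperature seems to have no such modes, but interactions can create them.

A cluster of $\ell$ spins has excitations of energy proportional to $\ell$, whose occupation is $e^{-c\beta\ell}$. In two dimensions, a single-site field can couple to such an excitation with amplitude $e^{-C\ell}$, where $C$ does not depend on $\beta$. For $\ell$ of order $\log n$ and large $\beta$, the mode is both cold and accessible. In a chain, Araki's estimates force these amplitudes to decay faster than any exponential.

The instances in Theorem 1 consist of decoupled clusters in weak inhomogeneous fields, so the advantage needs no long-range order. Our results concern sample complexity. We have not optimized constants, and we do not prove that there is a single critical temperature.

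### 1.4 Related works

**Classicality of thermal states.** High-temperature Gibbs states are mixtures of product states, and the mixture can be sampled when $H$ is known [BLMT24]. Further thresholds of this kind appear in [PZC26]. Separability does not by itself exclude a learning advantage, as the cold Gaussian states of [CMMP26] show. Theorem 3 samples the mixture without knowing $H$, from far too few copies to learn the state.

**Learning and testing Gibbs states.** Our cluster expansion is of the type used in [HKT22], and Theorem 2 uses [CAN25] for a rough first estimate. Polynomial bounds for certification, without assumptions on degree or high temperature, are given in [BCE+26]. Local asymptotic normality [KG09] also compares whole statistical experiments, at fixed dimension as $N\to\infty$.

**Advantages of quantum memory.** The exponential separations of [ACQ22, CCHL21] use states that are not local Gibbs states at constant temperature. Our test is a relative of their purity test. The closest dichotomy by dimension concerns noisy constant-depth sources [NR26]. Its one-dimensional simulation uses $\operatorname{poly}(n,N)$ copies, a scale that does not distinguish the regimes in our table.

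### 1.5 Outlook

**The transition.** Where does polynomial advantage first appear on the square lattice? Can its exponent exceed $1/2$?

**Sharper bounds for chains.** We do not know whether $O(N+\log n)$ copies suffice at every constant temperature.

## 2 Technical Summary

**Cold modes from trees (Section 4).** We use a kinetically constrained Hamiltonian of East type, in which a spin can flip only if its parent is excited. The underlying planar tree has $\ell!/C^\ell$ growth orders. Bouch used such trees to produce complex-time singularities [Bou15]; here they produce a cold mode. Two copies reveal whether that mode is displaced by a fixed field or by a field with a thermally random sign. An entropy inequality shows that single-copy records reveal too little about the fields to do the same.

**Growing a chain (Section 5).** A rough estimate of $H$ lets us estimate local analytic functions of $H$ with negligible bias. We use these estimates to prepare short segments and to join them by heralded operations, retreating after a failure as in probabilistic cluster-state growth [DR05]. An estimate of an operation need not be completely positive. We fix this by adding noise to the operation and cancelling its effect on the input state.

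**Exact coins from correlated data (Section 6).** At high temperature, a measured term has conditional mean $-\beta h_a$ plus a known higher-order series in $h$. We cancel the series by recursively requesting coins for nearby terms, using the Bernoulli factories of [NP05]. The recursion is subcritical, as in the perfect sampler of [AJ22]. Each resulting coin has exactly the right mean given the entire past, so the coins are independent.

## 3 Additional notation and preliminaries

Write $\lambda=-\beta h$, $\mathsf H=\sum_a\lambda_aP_a$ and $\rho_\lambda=e^{\mathsf H}/Z(\lambda)$. Unmarked norms are operator norms, and logarithms are natural. Other symbols are local to each section.

Duhamel's formula gives
$$\partial_b\operatorname{Tr}(\rho_\lambda O)=\int_0^1\operatorname{Tr}(\rho_\lambda^sO\rho_\lambda^{1-s}P_b)\,ds-\operatorname{Tr}(\rho_\lambda O)\operatorname{Tr}(\rho_\lambda P_b).\tag{1}$$
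In particular, $0\le\partial_b^2\log Z\le1$. The relative entropy $D(\rho_\lambda\|\rho_{\lambda'})$ is the Bregman divergence of $\log Z$. For Hermitian $A$ and arbitrary $V$, the Dyson series and Hölder's inequality give
$$\|e^{A+V}-e^A\|_1\le(e^{\|V\|}-1)\operatorname{Tr}e^A.\tag{2}$$

**Facts about Gaussian measure.** Under the standard Gaussian measure, a Lipschitz function $F$ satisfies the Maurey–Pisier inequality [Pis86]:
$$\mathbb E e^{t(F-\mathbb EF)}\le\mathbb E e^{\pi^2t^2|\nabla F|^2/8}.\tag{3}$$
If $R$ is $x$-Lipschitz, Gaussian concentration gives $\mathbb E\exp((R-\mathbb ER)^2/4x^2)\le\sqrt2$.

**Facts about chains.** Constants here depend only on $k$ and $\beta$, and on $\kappa$ where indicated. Translation invariance is not assumed.

**(C1) Complex-time locality** [Ara69, BCP22]. Let $\|\lambda\|_\infty\le\beta+1$ and $|z|\le1$. Let $A$ be supported on an interval $J$, and let $\mathsf H'$ contain the terms supported within distance $R$ of $J$. There is $c>0$ such that, for every $\kappa>0$,
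$$\|e^{z\mathsf H}Ae^{-z\mathsf H}\|\le e^{c|J|}\|A\|,\qquad \|e^{z\mathsf H}Ae^{-z\mathsf H}-e^{z\mathsf H'}Ae^{-z\mathsf H'}\|\le C_\kappa e^{c|J|-\kappa R}\|A\|.$$
The proof bounds nested commutators by the norms of the terms, so $\lambda$ may be complex.

**(C2) Clustering** [KK25]. Let $\lambda\in[-\beta,\beta]^m$. If $A,B$ are supported on intervals at distance $R$, then $|\operatorname{Cov}_{\rho_\lambda}(A,B)|\le Ce^{-R/C}\|A\|\|B\|$.

**(C3) Local response.** For such $\lambda$, if Hermitian $O$ is supported on an interval at distance $R$ from $P_b$, then (1) has modulus at most $Ce^{-R/C}\|O\|$. Indeed, (1) is an average of $\operatorname{Re}\operatorname{Cov}(O,e^{it\mathsf H}P_be^{-it\mathsf H})$ over a density in $t$ with exponential tails [Has07]. The claim follows from (C2) and the Lieb–Robinson bound.

**(C4) Hamiltonian learning** [CAN25]. A single-copy protocol estimates $\lambda$ to $\ell_\infty$ error $\varepsilon$, with probability $1-\delta$, from $\operatorname{poly}(1/\varepsilon)\log(n/\delta)$ copies.

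**Facts about coins.** A *coin* is a $\pm1$ random variable. Nacu and Peres [NP05, Theorem 2 and Proposition 21] show that a real-analytic function $f:I\to(0,1)$, on a closed interval $I\subset(0,1)$, has an exact Bernoulli factory. It turns flips with heads probability $p\in I$ into one flip with heads probability $f(p)$, and the number of flips has exponential tails uniformly in $p$. We need only the following case.

**(B)** For each $L\ge1$ there are $\zeta(L)>0$ and a procedure that turns independent coins of unknown mean $x$, with $|x|\le1/(2L)$, into one coin of mean $Lx$. Its number of flips $T$ satisfies $\mathbb E(1+\zeta(L))^T\le2$.

## 4 Polynomial advantage for cold Gibbs states in two dimensions

### 4.1 A cold mode

For a tree $T$ on $\ell$ qubits, with root $o$ and parent map $p$, set
$$H_T=\sum_{v\ne o}\frac{I-Z_{p(v)}}2\,(I+X_v).$$
Then $0\le H_T\le2\ell$ and $[H_T,Z_o]=0$. The all-zero state satisfies $H_T|\mathbf 0\rangle=0$. If each vertex has at most two children, all non-identity Pauli coefficients lie in $[-1,1]$.

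**Lemma 5.** *Let $\ell=4^j\ge350$. The $2^j\times2^j$ grid has a spanning tree, rooted at a corner and with at most two children per vertex, for which $H_T$ has a unit eigenvector $\phi$ of eigenvalue $E$ satisfying*
$$Z_o\phi=-\phi,\qquad E\ge\ell/350,\qquad |\langle\phi|X_o|\mathbf 0\rangle|/E\ge700^{-\ell}.$$

*Proof.* Use coordinates in $\{0,\dots,2^j-1\}^2$. Let $\nu$ be the 2-adic valuation, with $\nu(0)=j$. The parent of $(a,b)\ne(0,0)$ is $(a-1,b)$ if $\nu(a)\le\nu(b)$, and $(a,b-1)$ otherwise.

The *level* $\max\{\nu(a),\nu(b)\}$ never decreases along a path to the root. A path into a vertex of level $t<j$ therefore avoids all rows and columns whose index is divisible by $2^{t+1}$. So a vertex of level $t$ has a subtree of size at most $4^{t+1}$, which also holds for $t=j$.

At most $2\ell/2^t$ vertices have level at least $t\ge1$. Hence the levels sum to at most $2\ell$, and the product of all subtree sizes is at most $64^\ell$. By the hook length formula for trees, at least $\ell!/64^\ell$ orderings put every vertex after its parent.

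Let $|\mathbf 1\rangle$ be the all-one state. The matrix element $\langle\mathbf 1|H_T^{\ell-1}X_o|\mathbf 0\rangle$ counts these orderings, since each factor must excite a new vertex. Expand it in an eigenbasis of the sector $Z_o=-1$. Some eigenvector satisfies
$$E^{\ell-1}|\langle\phi|X_o|\mathbf 0\rangle|\ge\ell!/128^\ell\ge(\ell/350)^\ell .$$
The overlap is at most one, so $E\ge\ell/350$. Dividing by $E^\ell\le(2\ell)^\ell$ gives the last claim. ∎

Let $\sigma_t\propto\exp(-\beta H_T+tX_o)$ be normalized. Note that $\sigma_{-t}=Z_o\sigma_tZ_o$.

**Lemma 6.** *Suppose $\beta\ge1$ and $|t|\le700^{-\ell}/(4\beta)$. With $\kappa=1400^{-\ell}/(8\beta)$,*
$$|\langle\phi|\sigma_t|\mathbf 0\rangle|\ge\kappa|t|,\qquad\langle\phi|\sigma_t|\phi\rangle\le e^{-\beta E}+t^2 .$$

*Proof.* Since $H_T\ge0$, the Dyson series gives
$$e^{-\beta H_T+tX_o}=e^{-\beta H_T}+t\int_0^1e^{-s\beta H_T}X_oe^{-(1-s)\beta H_T}ds+\mathcal R,\qquad\|\mathcal R\|\le t^2 .$$
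The trace of this operator is at most $2^{\ell+1}$. It is at least one, by Jensen's inequality in the state $|\mathbf 0\rangle$.

The $(\phi,\mathbf 0)$ entry of the first-order term is $t\langle\phi|X_o|\mathbf 0\rangle(1-e^{-\beta E})/(\beta E)$. Its modulus is at least $|t|700^{-\ell}/(2\beta)$, and the remainder is at most half of that bound. The $(\phi,\phi)$ entry of the first-order term vanishes because $X_o$ reverses $Z_o$. ∎

### 4.2 The two families and the two-copy test

Put $\gamma=\eta/2$. Let $\ell$ be the largest power of four with $1400^{4\ell}\le n^{\gamma/2}$. Then $\ell\ge\gamma\log n/232$, so $\beta\ge10^5/\gamma$ implies $e^{-\beta E}\le1/n$.

Place $G=\Theta(n/\log n)$ disjoint copies of the tree in the grid. Give the $i$-th root $o_i$ its own adjacent auxiliary qubit $a_i$, and leave all other qubits free. Set $x=(n^\gamma/G)^{1/2}$. For $u\in[-1,1]^G$ define
$$H^{0}_u=\sum_{i=1}^G\Big(H_{T_i}-\frac{x u_i}{\beta}X_{o_i}\Big),\qquad H^{1}_u=\sum_{i=1}^G\Big(H_{T_i}-\frac{x u_i}{\beta}Z_{a_i}X_{o_i}\Big).$$
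Let $\mathcal F_b=\{H^b_u:\|u\|_2^2\ge G/4\}$, dropping additive constants. For large $n$, Lemma 6 applies to all $|t|\le x$, and $e^{-\beta E}\le x^2$.

With $t=xu_i$, the states of tree $i$ and its auxiliary qubit in the two families are
$$\sigma_t\otimes\tfrac I2\qquad\text{and}\qquad\tfrac12\big(\sigma_t\otimes|0\rangle\langle0|+\sigma_{-t}\otimes|1\rangle\langle1|\big).\tag{4}$$

*Proof of Theorem 1(1).* On the two copies of each tree, measure
$$S=|\phi,\mathbf 0\rangle\langle\mathbf 0,\phi|+|\mathbf 0,\phi\rangle\langle\phi,\mathbf 0|,$$
and add the $G$ independent outcomes. If a tree has marginal $\tau$, its outcome has mean $2|\langle\phi|\tau|\mathbf 0\rangle|^2$. Its second moment is at most $2\langle\phi|\tau|\phi\rangle\le4x^2$.

In $\mathcal F_1$ the marginal commutes with $Z_o$, so the sum has mean zero. In $\mathcal F_0$ the mean is at least $\kappa^2x^2G/2$. Compare the sum with $\kappa^2x^2G/4$. By Chebyshev's inequality, the error probability is at most
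$$\frac{64}{\kappa^4x^2G}\le64(8\beta)^4n^{-\gamma/2}\longrightarrow0 .\qquad∎$$

### 4.3 The single-copy lower bound

Draw $s$ from the standard Gaussian measure $\pi_0$ on $\mathbb R^G$, and put $u_i=\sin s_i$. Since $\mathbb E\sin^2s_i>0.4$, we have $\|u\|_2^2\ge G/4$ with probability $1-o(1)$.

Fix $b\in\{0,1\}$, and let $\rho_s$ be the Gibbs state of $H^b_u$. By (4) and symmetry, $\bar\rho=\mathbb E\rho_s$ does not depend on $b$. Each cluster is a one-parameter exponential family with $\partial_t^2\log Z\le1$, so
$$D(\rho_s\|\rho_{s'})\le\tfrac12x^2\|s-s'\|_2^2.\tag{5}$$

Fix a POVM and let $p_s$ be its outcome law on $\rho_s$. For a probability measure $\pi$, write $p_\pi=\int p_s\,d\pi(s)$, and let $\bar p=p_{\pi_0}$. Sums below run over outcomes and become integrals for a continuous POVM.

**Lemma 7.** *For every $\pi$ and every POVM,*
$$\Delta:=\sum\frac{(p_\pi-\bar p)^2}{p_\pi+\bar p}\le40x^2\big(\mathrm{KL}(\pi\|\pi_0)+1\big).$$

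*Proof.* Put $\psi=(p_\pi-\bar p)/(p_\pi+\bar p)$, so that $|\psi|\le1$. Define $F(s)=\sum\psi p_s$ and $R(s)=(\sum\psi^2p_s)^{1/2}$. With $\mathbb E$ denoting expectation under $\pi_0$,
$$\mathbb E_\pi F-\mathbb EF=\Delta,\qquad(\mathbb ER)^2\le\Delta .$$

Squared Hellinger distance is at most KL divergence. Hence (5) and data processing give $\|\sqrt{p_s}-\sqrt{p_{s'}}\|_2\le x\|s-s'\|_2$. It follows that $R$ is $x$-Lipschitz and, by Cauchy–Schwarz, that $|\nabla F|\le2xR$.

Apply (3) with $t=1/(20x^2)$, and use $R^2\le2\Delta+2(R-\mathbb ER)^2$:
$$\mathbb Ee^{t(F-\mathbb EF)}\le\mathbb Ee^{R^2/(80x^2)}\le\sqrt2\,e^{\Delta/(40x^2)} .$$
The variational formula for KL divergence gives
$$\frac{\Delta}{20x^2}\le\mathrm{KL}(\pi\|\pi_0)+1+\frac{\Delta}{40x^2}.\qquad∎$$

*Proof of Theorem 1(2).* Consider a protocol on $N\le n^{1/2-2\gamma}$ copies, with its internal randomness fixed. Let $P$ be its transcript law on $\rho_s^{\otimes N}$, averaged over $s$. Let $Q$ be its transcript law on $\bar\rho^{\otimes N}$.

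Given a history, the next outcome has law $p_\pi$ under $P$, where $\pi$ is the posterior of $s$. Under $Q$ it has law $\bar p$. The mean of $\mathrm{KL}(\pi\|\pi_0)$ under $P$ is the mutual information between $s$ and the history. By convexity and (5), it is at most
$$N\,\mathbb E_{s,s'}D(\rho_s\|\rho_{s'})\le Nx^2G .$$

Let $\theta=1/(100N)$. Define a third process $Q'$ whose transition law is $q=(1-\theta)\bar p+\theta p_\pi$. A step-by-step coupling gives $\mathrm{TV}(Q,Q')\le0.01$.

We have $p_\pi/q\le1/\theta$, and $q$ lies pointwise between $\bar p$ and $p_\pi$. On $[0,1/\theta]$, the inequality $r\log r-r+1\le C\log(1/\theta)(\sqrt r-1)^2$ holds with an absolute constant. Hence
$$\mathrm{KL}(p_\pi\|q)\le C\log(1/\theta)\sum(\sqrt{p_\pi}-\sqrt{\bar p})^2\le C\log(1/\theta)\,\Delta .$$
The chain rule and Lemma 7 now give
$$\mathrm{KL}(P\|Q')\le40CN\log(100N)\,x^2(Nx^2G+1)=O(n^{-2\gamma}\log^2n).$$

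By Pinsker's inequality, $\mathrm{TV}(P,Q)\le0.01+o(1)$ for both values of $b$. Since $Q$ is the same for both, the average success probability is at most $0.51+o(1)$. ∎

## 5 Simulation for chains at every temperature

It suffices to simulate one copy, and then to repeat $N$ times with error $\delta/N$.

Set $\ell=\lceil C_0\log(n/\delta)\rceil$. Constants and polynomials in this section depend only on $k$ and $\beta$, and not on $C_0$. Call a quantity *negligible* if it is at most $Ce^{-\ell/C}$. We will incur $n\operatorname{poly}(\ell)$ negligible errors, whose sum is below $\delta$ when $C_0$ is large.

Use (C4) to find $\hat\lambda\in[-\beta,\beta]^m$ such that $y=\lambda-\hat\lambda$ satisfies $\|y\|_\infty\le1/\operatorname{poly}(\ell)$, except with negligible probability. This polynomial is chosen last. Hats denote quantities evaluated at $\hat\lambda$. For an interval $J$, let $\mathsf H_J$ be the sum of the terms inside $J$, and let $\rho_J\propto e^{\mathsf H_J}$.

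### 5.1 Nearly unbiased local estimates

**Lemma 8.** *For each term $a$ there is a known Hermitian $O_a$ with $\|O_a\|\le C$ such that*
$$\operatorname{Tr}(\hat\rho O_a)=0,\qquad\partial_b\operatorname{Tr}(\rho_\lambda O_a)\big|_{\hat\lambda}=\mathbb 1_{a=b}.$$
*It is negligibly close to a Hermitian $O'_a$ supported within distance $\ell$ of $P_a$.*

*Proof.* Let $J$ be the set of qubits within distance $k$ of $P_a$. Remove from $\hat{\mathsf H}$ all terms touching $J$, and call the result $\mathsf H'$. The operator $Y=P_ae^{\mathsf H'}/\operatorname{Tr}e^{\mathsf H'}$ satisfies $\operatorname{Tr}Y=0$ and $\operatorname{Tr}(YP_b)=\mathbb 1_{a=b}$. Define
$$O_a=\int_{\mathbb R}\frac{\pi}{2\cosh^2(\pi t)}\,\hat\rho^{\,it-1/2}\,Y\,\hat\rho^{-it-1/2}\,dt .$$
The weight has Fourier transform $(\omega/2)/\sinh(\omega/2)$. Comparing entries in an eigenbasis of $\hat\rho$ gives $\int_0^1\hat\rho^sO_a\hat\rho^{1-s}ds=Y$. Taking the trace and using (1) proves both identities.

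For locality, write $\hat\rho^{-1/2}Y\hat\rho^{-1/2}=(\hat Z/\operatorname{Tr}e^{\mathsf H'})\,EP_aE^\dagger$, where $E=e^{-\hat{\mathsf H}/2}e^{\mathsf H'/2}$. The scalar is bounded, since only $O(1)$ terms were removed. The operator $E$ is an ordered exponential of the complex-time evolution of those terms. By (C1), it is bounded and has exponentially decaying tails. The Lieb–Robinson bound then localizes the integral. ∎

Measure the POVM $(I\pm O'_a/C)/2$ and report $\pm C$. Call the result an *outcome for $a$*, and let $\mu_a$ be its mean. On each copy, measure a collection of such observables whose supports are at least $\ell$ apart. Then $O(\ell)$ copies give one outcome for every term.

Applying (C2) from left to right shows that the outcomes on one copy are independent up to $n$ negligible errors in total variation. We may therefore assume a supply of $\operatorname{poly}(\ell)$ outcomes per term, all independent.

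Call a known matrix-valued function $F(y)$ *tame* if:

- it depends only on the terms in an interval of length $\operatorname{poly}(\ell)$;
- it is analytic, with norm at most $\operatorname{poly}(\ell)$, on a complex polydisc about $0$ of radius $1/\operatorname{poly}(\ell)$;
- it is Hermitian for real $y$.

**Lemma 9.** *Let $F$ be tame, and let $\|y\|_\infty$ be at most a sufficiently small inverse polynomial in $\ell$. From $\operatorname{poly}(\ell)$ outcomes for the terms within distance $\operatorname{poly}(\ell)$ of its interval, one can compute a random Hermitian $\tilde F$ such that*
$$\|\tilde F-F(0)\|\le\tfrac12\ \text{ always},\qquad\|\mathbb E\tilde F-F(y)\|\ \text{ is negligible}.$$
*Any affine equation satisfied identically by $F$ is also satisfied by $\tilde F$.*

*Proof.* We first express $y$ in terms of $\mu$. Let $f_a(y)$ be the expectation of $O_a$ when only the coefficients within distance $2\ell$ of $P_a$ are shifted from $\hat\lambda$ by $y$. By (C3), $|\mu_a-f_a(y)|$ is negligible. By (2), $f_a$ is analytic and bounded for $\|y\|_\infty\le1/(C\ell)$.

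Lemma 8 gives $f(y)=y+Q(y)$, where $Q$ vanishes to second order. Cauchy's estimates show that $Q$ is $\frac12$-Lipschitz in $\ell_\infty$ on a polydisc of radius $r_0=1/(C'\ell^2)$.

For $\|v\|_\infty\le r_0/2$, iterate $g\mapsto v-Q(g)$ a total of $\ell$ times from zero, and call the result $g(v)$. This map is analytic, is real for real $v$, and satisfies $\|g(v)\|_\infty\le2\|v\|_\infty$. Each coordinate depends only on terms within distance $O(\ell^2)$. By contraction, $\|g(\mu)-y\|_\infty$ is negligible.

Thus $F\circ g$ is tame, and its value at $\mu$ is negligibly far from $F(y)$. Say it has $q$ variables, radius $r$ and bound $B\ge1$. Put $\epsilon=r/(4Bq)$. On the polydisc of radius $\epsilon$, its monomials of degree $j$ have total norm at most $B(4B)^{-j}$. We may assume $\|\mu\|_\infty\le\epsilon/2$.

For each variable, form $\ell$ independent averages of $\lceil\ell/\epsilon^2\rceil$ outcomes and clip them to $[-\epsilon,\epsilon]$. By Hoeffding's inequality, their biases are negligible. Truncate the Taylor series of $F\circ g$ at degree $\ell$, and replace the $t$-th factor of each monomial by the $t$-th average for that variable. The result $\tilde F$ has negligible bias, and
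$$\|\tilde F-F(0)\|\le\sum_{j\ge1}B(4B)^{-j}\le\tfrac13 .$$
Affine equations pass to $\tilde F$ through the Taylor coefficients. ∎

### 5.2 Preparing and joining segments

Set $W=4\ell^2$.

**Lemma 10.** *For an interval $J$ of length at most $W$, the state $\rho_J$ can be prepared with negligible error using one application of Lemma 9.*

*Proof.* Let $F(y)=\hat\rho_J^{-1/2}\rho_J\hat\rho_J^{-1/2}$. By (C1), the ordered exponentials $e^{-\hat{\mathsf H}_J/2}e^{\mathsf H_J/2}$ and $e^{\mathsf H_J/2}e^{-\hat{\mathsf H}_J/2}$ are bounded for $\|y\|_\infty\le1/(CW)$. By (2), so is the ratio of the partition functions. Hence $F$ is tame.

We have $F(0)=I$ and $\operatorname{Tr}(\hat\rho_JF)=1$. So $\hat\rho_J^{1/2}\tilde F\hat\rho_J^{1/2}$ is a known density matrix, and we prepare it. ∎

**Lemma 11.** *Let $x\le z\le x+W$ and $x<x'\le x+W$. Let $\tau$ be the marginal of $\rho_{[1,z]}$ on $[1,x]$. One application of Lemma 9 yields a heralded operation acting within distance $\ell$ of $x$. On average, its success branch sends $\tau\otimes\rho_{(x,x']}$ to $p\,\rho_{[1,x']}$, up to negligible error, where $p\ge1/C$.*

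*Proof.* We work on a complex polydisc $\|y\|_\infty\le1/(CW)$. For an analytic function $A$, the symbol $A^\dagger$ means $A(\bar y)^\dagger$.

Call $A$ *$\kappa$-local with constant $C$* if $\|A\|\le C$ and, for each $R\ge0$, there is an analytic $A_R$ with $\|A-A_R\|\le Ce^{-\kappa R}$. Here $A_R$ must act within distance $R$ of $x$ and depend only on coefficients within distance $R+W$ of $x$. Call $A$ *rapidly local* if it is $\kappa$-local for every $\kappa$, with a constant depending on $\kappa$.

Rapid locality is preserved by products. It is also preserved by conjugation with $e^{t\mathsf H}$ for $|t|\le1$: applying (C1) to each $A_R-A_{R-1}$ and summing costs only $2c$ in the exponent. Finally, $e^{t\mathsf H}e^{-t\mathsf H'}$ is rapidly local whenever $\mathsf H-\mathsf H'$ consists of the terms crossing the cut at $x$, since it is an ordered exponential.

*Step 1: an exact Kraus operator.* Write $\mathsf H_1=\mathsf H_{[1,x]}$, $\mathsf H_2=\mathsf H_{(x,x']}$, $\mathsf H_3=\mathsf H_{(x,z]}$ and $\mathsf G=\mathsf H_{[1,x']}$. The input is proportional to $\sigma=e^{(\mathsf H_1+\mathsf H_2)/2}Be^{(\mathsf H_1+\mathsf H_2)/2}$, where
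$$B=\operatorname{Tr}_{(x,z]}\Big[\rho_{(x,z]}\;e^{-(\mathsf H_1+\mathsf H_3)/2}e^{\mathsf H_{[1,z]}}e^{-(\mathsf H_1+\mathsf H_3)/2}\Big].$$
The product of the three exponentials and its inverse are rapidly local. By (2), $\|\rho_{(x,z]}\|_1\le C$ on the polydisc. So $B$ is rapidly local, and $C^{-1}I\le B(0)\le CI$.

Shrink the polydisc by a constant factor so that $\|B-B(0)\|\le1/(4C)$. Apply the holomorphic functional calculus, with one fixed contour, to $B$ and to $B_R$ for large $R$. This shows that $B^{\pm1/2}$ are rapidly local. Consequently
$$K_1=e^{\mathsf G/2}B^{-1/2}e^{-(\mathsf H_1+\mathsf H_2)/2}$$
and its inverse are rapidly local, and $K_1\sigma K_1^\dagger=e^{\mathsf G}$. In particular, $\sigma e^{-\mathsf G}$ is rapidly local, and $\operatorname{Tr}\sigma\le C\operatorname{Tr}e^{\mathsf G}$ for real $y$.

*Step 2: adding noise.* For a Pauli string $P$ on $[1,x']$, let $R(P)\ge0$ be the smallest radius about $x$ containing its support. At most $4e^{3R}$ strings have $R(P)=R$. With $c$ from (C1), fix $\kappa=2c+8$. For a small constant $\theta>0$, set
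$$w_P=\theta e^{-(\kappa+2c+4)R(P)},\qquad\mathcal N(X)=\sum_Pw_PPXP .$$
Define
$$A=\mathcal N(\sigma)e^{-\mathsf G}=\sum_Pw_P\,P\,(\sigma e^{-\mathsf G})\,(e^{\mathsf G}Pe^{-\mathsf G}).$$
By (C1), the operator multiplying $w_P$ is $\kappa$-local with constant $Ce^{(\kappa+2c)R(P)}$. For radii below $R(P)$, take its approximant to be zero. Summing shows that $A$ is $\kappa$-local with constant $C\theta$.

Choose $\theta$ so that $A$ and its approximants have norm at most $1/2$. Then $K=(I-A)^{1/2}K_1$, defined by the binomial series, is $\kappa$-local. Since $e^{\mathsf G}A^\dagger=Ae^{\mathsf G}$,
$$K\sigma K^\dagger+\mathcal N(\sigma)=(I-A)e^{\mathsf G}+\mathcal N(\sigma)=e^{\mathsf G}.\tag{6}$$
Replace $K$ by its approximant of radius $\ell$, and restrict $\mathcal N$ to $R(P)\le\ell$. This changes the map in (6) negligibly. Call the resulting map $\Lambda_y$.

*Step 3: implementing the map.* Let $v(y)$ be the vector of Pauli coefficients of the truncated $K$. In the Pauli basis, $\Lambda_y$ has process matrix
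$$\chi(y)=v(y)v(\bar y)^\dagger+\operatorname{diag}(w_P).$$
Locality gives $|v_P|\le Ce^{-\kappa R(P)}$. Since $\chi(0)\ge\operatorname{diag}(w_P)$,
$$\|\chi(0)^{-1/2}v(y)\|_2^2\le\sum_P\frac{|v_P|^2}{w_P}\le C\sum_{R\ge0}e^{(2c+7-\kappa)R}\le C'.$$
Thus $F(y)=\chi(0)^{-1/2}\chi(y)\chi(0)^{-1/2}$ is tame, with $F(0)=I$.

By Lemma 9, $\chi(0)^{1/2}\tilde F\chi(0)^{1/2}$ defines a known completely positive map $\tilde\Lambda$. It satisfies $\tilde\Lambda\le\frac32\Lambda_0$ in the completely positive order, and $\|\Lambda_0^*(I)\|\le C$. So $\tilde\Lambda/(2C)$ is a valid success branch.

In the same order, $\mathbb E\tilde\Lambda-\Lambda_y$ lies between negligible negative and positive multiples of $\Lambda_0$. Equation (6) gives the claim, with $p=\operatorname{Tr}e^{\mathsf G}/(2C\operatorname{Tr}\sigma)$. ∎

### 5.3 Putting everything together

*Proof of Theorem 2.* Prepare $\rho_{[1,\min(W,n)]}$ by Lemma 10. At each later stage we hold the marginal of some $\rho_{[1,z]}$ on $[1,x]$. Prepare $\rho_{(x,x']}$ with $x'=\min(x+W,n)$, and apply Lemma 11. Each attempt uses fresh outcomes and keeps only its success flag. The whole process is therefore a composition of the averaged operations.

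On success we hold $\rho_{[1,x']}$. On failure, discard all qubits beyond $x-2\ell$. The failure effect acts at distance at least $\ell$ from the remaining qubits. By (C2), their subnormalized state is the failure probability times the marginal of $\rho_{[1,z]}$, up to negligible error.

Abort after $\ell$ consecutive failures, which has negligible probability at each stage. Otherwise $z-x<2\ell^2=W/2$ at every attempt, so each success either finishes the chain or advances $z$ by at least $W/2$.

There are at most $n\ell$ attempts, and only $\operatorname{poly}(\ell)$ of them use outcomes for any given term. Hence $\operatorname{poly}(\ell)$ measured copies suffice. All tameness bounds were uniform in $\hat\lambda$, so one choice of initial accuracy serves every application of Lemma 9. ∎

## 6 Equivalence with coins for warm Gibbs states

Constants now depend only on $k$ and $d$. Put $D=\max(kd,2)$. Two terms are adjacent if their supports overlap. Each term overlaps at most $D$ terms, including itself, so at most $D^j$ terms lie within distance $j$ of it.

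For a power series $f=\sum_\alpha c_\alpha\lambda^\alpha$, write $\|f\|_s=\sum_\alpha|c_\alpha|s^{|\alpha|}$. This norm is submultiplicative.

### 6.1 A conditional cluster expansion

**Lemma 12.** *There is $K\ge1$ with the following property. Let $\omega=\bigotimes_i\omega_i$ be a product linear functional with $\omega_i(I)=1$ and $|\omega_i(X)|,|\omega_i(Y)|,|\omega_i(Z)|\le3$. Let $O$ be a Pauli string of weight at most $k$. For $\|\lambda\|_\infty<1/K$,*
$$\frac{\omega(Oe^{\mathsf H})}{\omega(e^{\mathsf H})}=\sum_\alpha c_\alpha\lambda^\alpha,\qquad\sum_{|\alpha|=j}|c_\alpha|\le K^j\quad(j\ge1).$$
*A nonzero monomial of degree $j$ involves only terms within distance $j$ of $O$.*

*Proof.* Take complex $\lambda$ with $\|\lambda\|_\infty\le R$. Here $R$ is chosen so that $z=3^k(e^R-1)$ satisfies $e^2Dz=1/(D+2)$.

For a set $S$ of terms, let $W_S$ be the part of the exponential series that uses exactly the terms in $S$. It factorizes over the connected components of $S$. Moreover, $|\omega(W_S)|\le z^{|S|}$ and $|\omega(OW_S)|\le3^kz^{|S|}$.

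Put $Z_A=\sum_{S\subseteq A}\omega(W_S)$, and let $\Gamma(S)$ be the set of terms overlapping $S$. We show by induction on $|A|$ that $|Z_{A\setminus a}|\le(1+1/D)|Z_A|$ for $a\in A$. Separating the component containing $a$ gives
$$Z_A-Z_{A\setminus a}=\sum_{\substack{a\in S\subseteq A\\S\text{ connected}}}\omega(W_S)\,Z_{A\setminus\Gamma(S)} .$$
There are at most $(eD)^j$ such sets of size $j$. By induction, $|Z_{A\setminus\Gamma(S)}|\le e^{|S|}|Z_{A\setminus a}|$. The right side therefore has modulus at most $|Z_{A\setminus a}|/(D+1)$. This proves the claim and shows that no $Z_A$ vanishes.

In the numerator, separate the terms connected to $O$ in the same way. The ratio is then bounded by $3^ke\sum_{j\ge0}(e^2Dz)^j\le4\cdot3^k$. Cauchy's estimate gives $|c_\alpha|\le4\cdot3^kR^{-|\alpha|}$.

To compute $c_\alpha$, we may set all variables outside $\alpha$ to zero. Components not connected to $O$ then cancel from the ratio. So $c_\alpha=0$ unless the terms of $\alpha$ form a connected set together with $O$. At most $(2eD)^j$ monomials of degree $j$ have this property. ∎

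We now fix the constants, in this order:

1. Set $B=8D$, $L=8B$ and $\zeta=\zeta(L)$ from (B).
2. Choose $\eta,\gamma\in(0,1)$ with $e^\gamma(1+\eta)\le1+\zeta/4$.
3. Set $s=\eta/(6K^2)$, and choose an integer $M$ with $e^{-2s^2M}\le\eta/2$.
4. Set $r=s/B$ and $\beta_0=r/2$.

A *strong coin for $a$* is a coin of mean $\lambda_a/r$.

**Series coins.** The following is the usual power-series Bernoulli factory. Let $f$ have real coefficients, no constant term, and $\|f\|_s\le1$. Choose $\alpha$ with probability $|c_\alpha|r^{|\alpha|}$. Output $\operatorname{sign}(c_\alpha)$ times the product of $\alpha_b$ fresh strong coins for each $b$. With the remaining probability, output a fair coin.

The output has mean $f(\lambda)$. For $j\ge1$, the probability of using $j$ strong coins is at most $\|f\|_sB^{-j}$.

### 6.2 From shadows to coins

**Proposition 13.** *From $O(N+\log(n/\delta))$ shadows, one can produce $N$ strong coins for each term, all independent, up to total variation error $\delta$.*

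*Proof.* Begin with an infinite supply of shadows, and condition on their bases. Colour the terms with $D^2$ colours so that distinct terms of equal colour are at distance at least three. Assign colours to the copies cyclically.

The *list of $a$* consists of the copies of its colour whose bases agree with $P_a$ on its support. *Reading* an entry reveals the outcomes on that support and returns their product.

*Step 1: conditional means.* Given everything read so far, different copies remain independent. The mean of an unread entry is the ratio in Lemma 12 with $O=P_a$. Here $\omega_i$ is the observed eigenstate if qubit $i$ has been read, and the normalized trace otherwise.

No term overlapping $P_a$ touches a read qubit in that copy. So the constant coefficient is zero, and the coefficient of $\lambda_b$ is $\omega(P_aP_b)=\mathbb 1_{a=b}$. The next $M$ unread entries $x_1,\dots,x_M$ of $a$ thus have means given by known real series $\mu_i(\lambda)$, with
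$$\|\mu_i-\lambda_a\|_s\le2K^2s^2\le s .$$

Let $\psi(x)$ be $\sum_ix_i/(4sM)$ clipped to $[-1,1]$, and let $g(x)$ be the part removed by clipping. Under uniform signs, Hoeffding's inequality gives $\Pr(|g|>t)\le2e^{-8s^2M(1+t)^2}$. Integrating yields $\mathbb Eg^2\le e^{-8s^2M}$. By Cauchy–Schwarz, the Fourier–Walsh coefficients of $g$ satisfy
$$\sum_S|\hat g(S)|(2s)^{|S|}\le e^{-4s^2M}(1+4s^2)^{M/2}\le\eta/2 .$$
Consider the known series
$$f=\frac{\lambda_a}{4s}-\mathbb E[\psi(x)\mid\text{past}]=\sum_i\frac{\lambda_a-\mu_i}{4sM}+\sum_S\hat g(S)\prod_{i\in S}\mu_i .$$
It satisfies $\|f\|_s\le K^2s/2+\eta/2\le\eta$. It has no constant term because $g$ is odd. Its monomials of degree $j$ involve only terms within distance $j$ of $a$.

*Step 2: the recursion.* Define two procedures.

- **Weak**$(a)$ fixes the series $f$ above. With probability $1/2$, it reads the next $M$ entries and outputs a coin of mean $\psi(x)$. Otherwise it outputs a series coin for $f$, obtaining the strong coins by calls to Strong.
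- **Strong**$(a)$ runs the factory (B), with factor $L$, on successive outputs of Weak$(a)$.

For the analysis, let an oracle answer every Strong call at recursion depth $t$ with an independent strong coin. By induction upwards from that depth, every Weak$(a)$ call has mean $\lambda_a/(8s)$, given the entire past. This has modulus at most $1/(2L)$, so every Strong$(a)$ call has conditional mean $\lambda_a/r$.

Make $N$ top-level Strong calls for each term. Their outputs are independent, since each has a fixed conditional law.

*Step 3: the size of one call.* Suppose a Strong call generates $U$ further Strong calls and $V$ Weak calls in total. Give it weight $(2D)^Ue^{\gamma V}$. We show by the same induction that its conditional expected weight is at most two.

Give a Weak call the weight $w=e^\gamma\prod(2D\,w')$, where $w'$ runs over the weights of its children. By the induction hypothesis,
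$$\mathbb E[w\mid\text{past}]\le e^\gamma\Big(1+\sum_{j\ge1}\eta B^{-j}(4D)^j\Big)\le1+\zeta/4 .$$
We have $w\ge1$, and each output value $\xi=\pm1$ has probability at least $1/4$. Therefore
$$\mathbb E[w\,\mathbb 1_{\text{output}=\xi}\mid\text{past}]\le\Pr(\xi)+\zeta/4\le(1+\zeta)\Pr(\xi).$$
The weight of a Strong call is the product of the weights of its own Weak calls. Summing over the sequences on which the factory stops bounds its expectation by $\mathbb E(1+\zeta)^T\le2$.

*Step 4: the load on one list.* Let $Y$ count the Weak$(b)$ calls within one top-level Strong$(a)$ call. If $Y>0$, then $U\ge\operatorname{dist}(a,b)$. Hence
$$\mathbb E[e^{\gamma Y}\mid\text{past}]\le1+2(2D)^{-\operatorname{dist}(a,b)} .$$
Multiplying over all top-level calls, the total number $Y_b$ of Weak$(b)$ calls satisfies
$$\mathbb Ee^{\gamma Y_b}\le\exp\Big(2N\sum_{j\ge0}D^j(2D)^{-j}\Big)=e^{4N}.$$
With probability at least $1-\delta/2$, every $Y_b$ is at most $(4N+\log(2m/\delta))/\gamma$.

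The oracle is consulted with probability at most $2mN(2D)^{-t}$. Letting $t\to\infty$ shows that the actual recursion terminates almost surely and obeys the same conclusions.

Each Weak call needs at most $M$ entries. Since $m\le dn$, a Chernoff bound shows that $O(N+\log(n/\delta))$ shadows fill all lists to the required length with probability at least $1-\delta/2$. We abort if a list runs out. ∎

### 6.3 From coins to copies

**Proposition 14.** *From $O(N+\log(n/\delta))$ independent strong coins per term, one can prepare $\rho^{\otimes N}$ with error $\delta$, as a mixture of products of Pauli eigenstates.*

*Proof.* For $v\in\{\pm X,\pm Y,\pm Z\}^n$, expansion in the Pauli basis gives
$$\rho=\sum_vp(v)\bigotimes_i\frac{I+v_i}2,\qquad p(v)=\operatorname{Tr}\Big(\rho\bigotimes_i\frac{I+3v_i}6\Big).$$
The six operators $(I+3v_i)/6$ sum to $I$. So the ratios of successive marginals are
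$$p(v_i\mid v_1,\dots,v_{i-1})=\frac{1+3f}6,\qquad f=\frac{\omega(v_ie^{\mathsf H})}{\omega(e^{\mathsf H})}.$$
Here $\omega_j(A)=\frac12\operatorname{Tr}(A(I+3v_j))$ for $j<i$, and $\omega_j$ is the normalized trace for $j\ge i$.

The series $f$ is real and has no constant term. Lemma 12 gives $\|3f\|_s\le6Ks\le1$, so the ratios are probabilities. We sample $v_i$ by choosing its axis uniformly and its sign with a series coin. This produces one exact copy, and we repeat $N$ times.

Suppose qubit $i$ is at distance $t\ge1$ from term $b$, counting the qubits of $P_b$ as distance one. The number $Y$ of coins for $b$ used at that step satisfies
$$\mathbb E[2^Y\mid\text{past}]\le1+\sum_{j\ge t}(2/B)^j\le1+2(4D)^{-t}.$$
At most $D^t$ qubits are at distance $t$. The total use $Y_b$ therefore satisfies $\mathbb E2^{Y_b}\le e^N$. Markov's inequality and a union bound over $b$ finish the proof. ∎

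*Proof of Theorem 3.* Copies give shadows by measurement, and shadows give strong coins by Proposition 13. Multiplying a strong coin by an independent coin of known mean $-r$ gives a coin of mean $\beta h_a$.

Conversely, a sign change and (B) with factor $1/r$ turn coins of mean $\beta h_a$ into strong coins. The exponential moment in (B) shows that $O(N+\log(n/\delta))$ flips per term yield $N$ strong coins per term, except with probability $\delta$. Proposition 14 turns strong coins into copies. Composing a bounded number of these conversions preserves the stated overhead. ∎

*Proof of Corollary 4.* Apply Lemma 12 with the normalized trace and $O=P_a$. On the cube $\|\lambda\|_\infty\le\beta_0$, each row of the Hessian of $\log Z$ has absolute sum at most $\sum_jjK^j\beta_0^{j-1}\le4K$. Pinsker's inequality gives $\|\rho_\lambda-\rho_{\lambda'}\|_1\le C\|\lambda-\lambda'\|_2$.

By Theorem 3, we may work with coins. Use $N$ flips per coin to estimate $\lambda-\lambda'$, do this twice independently, and take the inner product of the two estimates. Its mean is $\|\lambda-\lambda'\|_2^2$, and its variance is $O(m/N^2+\|\lambda-\lambda'\|_2^2/N)$. Chebyshev's inequality gives the test with $N=O(\sqrt n/\varepsilon^2)$, which absorbs the additive $\log n$. ∎
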